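# Active Learning with Binding Epiphanies

Claude

*Autonomous unpublished manuscript*

## Abstract

A human oracle who makes up her mind about a query also sets a precedent, so her later labels depend on what she was asked before. We study an oracle who follows her noisy first impressions unless they conflict with her earlier decisions under a hidden rule. The rule is arbitrary, except that the target concept obeys it and each conflict involves at most $m$ earlier decisions. For every hypothesis class of VC dimension $d$, we show that the largest noise rate at which error $\epsilon$ can be reached with probability $1-\delta$ is
$$\Theta\big(\delta\epsilon/d^{\,1-1/m}\big).$$
This holds with absolute constants whenever $\epsilon$ and $\delta$ are below fixed constants and $d\gtrsim\ln(1/\delta)$. The tolerance is attained by an active learner that knows the unlabeled distribution, but neither the rule nor $m$. Its query complexity is nearly logarithmic in $1/\epsilon$ when the disagreement coefficient is bounded. We also exhibit classes on which one hidden group of similar items raises the query complexity from $O(\ln(1/\epsilon))$ to $\Omega(1/\epsilon)$.

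## 1 Introduction

Active learning theory treats a label as something that exists before it is requested. Studies of annotators suggest otherwise. People work out their concept while labeling, and earlier questions change later answers [Kulesza et al., 2014, Newell and Ruths, 2016]. Huang et al. [2016] brought this issue into the theory with their model of oracle epiphany, in which the oracle abstains on a region until she suddenly decides how to label it. In their model the queries affect *when* she decides. *What* she decides still comes from a fixed distribution.

This paper lets the queries affect what she decides. Consider building a webpage classifier for *music vs. others*. The oracle meets a page on piano movers and, on a passing impression, accepts it. Later she sees pages on instrument insurance and on freight for orchestras. She would have rejected both, but now she feels bound to accept them. Had they come first, the same wish for consistency would have made her reject the piano movers. One slip can therefore corrupt any number of later labels, and asking again does not help. This is a particular concern for an active learner, which seeks out the items on which slips are likely.

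How much accuracy is lost to such an oracle, and do the savings of active learning survive? The answer depends on one parameter of her notion of consistency: the largest number $m$ of precedents needed to overrule an impression. Our contributions are as follows.

(*i*) We formalize binding epiphanies in Section 2. In Section 3 we bound the number of wrong answers given to any learner that samples from shrinking regions and interleaves *decoy* queries whose answers it ignores.

(*ii*) In Section 4 we give an active learner that reaches error $\epsilon$ at noise rates up to order $\delta\epsilon/(d+\ln(1/\delta))^{1-1/m}$, provided the target obeys the oracle's rule. It uses the unlabeled distribution and is not claimed to be computationally efficient.

(*iii*) In Section 5 we show that this tolerance is optimal for every class with $d\gtrsim\ln(1/\delta)$, even with unlimited queries. At constant confidence, noise is thus amplified by a constant when $m=1$, by $\sqrt d$ when $m=2$, and by $d$ for unrestricted rules. We also show that precedents can destroy exponential savings that are available from an ordinary noisy oracle.

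Earlier work does not cover this setting. The optimal agnostic learner of Hanneke [2025] and the analysis of imperfect labelers by Yan et al. [2016] assume oracles without memory. Work on adversarial corruption [Bshouty et al., 2002, Chen et al., 2021, Blanc, 2026] takes the amount of corruption as given. Here the interaction produces the corruption, and the main task is to bound it. List [2004] studies path dependence in sequences of logically connected decisions, with no learner involved.

The closest mathematical results concern random greedy processes with no adaptive learner. Veldt [2022], building on Ailon et al. [2008], shows that the complement of a random greedy independent set in a graph is a 2-approximate vertex cover in expectation. This is an analogue of our case $m=1$. The random threshold process of explainable clustering can be read as an oracle who must agree with one of $n$ fixed labelings. It amplifies error by $\Theta(\ln n)$ in the worst case [Dasgupta et al., 2020, Gupta et al., 2023]. Our bounds place no limit on the number of labelings that the oracle finds acceptable.

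## 2 Problem Setting

Let $\mathbb H$ be a class of classifiers $\mathbb X\to\{-1,1\}$ with VC dimension $d\ge1$. Let $\mu$ be a distribution on labeled items $(x,y)$, and let $\mathrm{err}(h)\triangleq\mu\{h(x)\ne y\}$. The learner knows the marginal $\mu_{\mathbb X}$. It *succeeds* if it returns a classifier with error at most $\epsilon$. We assume that all sets and maps below are measurable.

Write $\rho(h,h')\triangleq\mu_{\mathbb X}\{h\ne h'\}$ and $B(h,r)\triangleq\{h'\in\mathbb H:\rho(h,h')\le r\}$. Let $\mathrm{DIS}(\mathbb V)$ be the set of items on which two members of $\mathbb V$ disagree.

The oracle has a hidden *rule*, which is a family of nonempty finite sets of labeled items called *conflicts*. A set of labeled items is *coherent* if it contains no conflict. The rule has *order* $m$ if every conflict has at most $m+1$ elements. We allow $m=\infty$, with $1/\infty=0$. Here are some examples.

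- *Regions* ($m=1$). There are disjoint sets $\mathbb U^1,\dots,\mathbb U^K$, and opposite labels within one set conflict.
- *A fortiori reasoning* ($m=1$). Labels must be monotone in a private partial order.
- *Convexity* ($m=p+1$). In a private feature space $\mathbb R^p$, no negative item may lie in the convex hull of positive items. The order follows from Carathéodory's theorem.
- *A private class.* Labels must agree with some member of a class $\mathbb G$. Then $m+1$ is the dual Helly number of $\mathbb G$ [Bousquet et al., 2020].

The oracle keeps a *ledger* $P$ of decisions, initially empty. On a query $x$, she abstains with probability $1-\beta$, independently of everything else. With probability $\beta>0$ she has an epiphany and draws a fresh *impression* $y\sim\mu(\cdot\mid x)$. Then:

- If $P\cup\{(x,y)\}$ is coherent, she *accepts* the impression, adds it to $P$, and answers $y$.
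- Otherwise the impression is *overruled*. She answers $-y$ and leaves $P$ unchanged.

With no conflicts and $\beta=1$, this is the standard agnostic oracle. Our abstentions are simpler than those of Huang et al. [2016], where one epiphany ends all abstention in a region. Corollary 6 returns to their timing.

We assume that there is a target $h^*\in\mathbb H$ whose graph $\{(x,h^*(x)):x\in\mathbb X\}$ is coherent. In other words, the oracle could hold this concept without contradiction. A labeled item is *clean* if it agrees with $h^*$, and is a *slip* otherwise. The *noise rate* $\nu\triangleq\mathrm{err}(h^*)$ is the probability of a slip. An answer is *wrong* if it differs from $h^*$. The disagreement coefficient is
$$\theta\triangleq\max\Big\{1,\ \sup_{r>\epsilon}\mu_{\mathbb X}(\mathrm{DIS}(B(h^*,r)))/r\Big\}.$$

## 3 The Number of Wrong Answers

Every set of clean items is coherent, so no answer is wrong until a slip occurs. In this section we bound the damage that slips cause. It is convenient to let items arrive in continuous time.

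A *nested learner* runs two independent Poisson streams of items from $\mu_{\mathbb X}$, each at rate $1/\beta$. We call them the *real* stream and the *decoy* stream. An item of either stream that arrives at time $t$ is queried exactly when it lies in a region $\mathbb D(t)$. We require two properties:

1. $\mathbb D(t)$ is nonincreasing in $t$.
2. $\mathbb D(t)$ is determined by private randomness and by the items and replies of the real stream before $t$.

Our analysis rests on the fact that precedent works in both directions. If a slip could overrule many later impressions, then similar impressions have probably been accepted already, and they overrule the slip. Shrinking regions ensure that the items queried later were also being sampled earlier. The decoys provide precedents that the learner's choice of regions does not read.

**Theorem 1** (Wrong Answers). *Fix a nested learner and a rule of order $m$ with a coherent target. Let $N(\tau)$ be the number of wrong answers up to time $\tau$. For all $\tau>0$ and $k\ge1$,*
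$$\Pr\{N(\tau)\ge k\}\le 12\,\nu\tau\,k^{-1/m}.$$

**Remark** At most $2\nu\tau$ slips are expected by time $\tau$. Roughly, the theorem says that $s$ slips lead to at most $(Cs)^m$ wrong answers with constant probability, however many conflicts there are. This fails for an adversarial ordering of the queries, where one slip can make every answer wrong even when $m=1$.

Attach to every item in advance its impression and its epiphany coin. The items with successful coins form independent Poisson processes $\Pi^1$ (real) and $\Pi^0$ (decoy). Each consists of points $(w,t)$, where $w$ is a labeled item, and has intensity $\mu\otimes dt$. The other items are independent of these processes and count as private randomness. Let $P_t$ be the ledger just before time $t$.

We use the Mecke formula [Last and Penrose, 2017, Theorem 4.4]. For a Poisson process $\Pi$ with intensity $\lambda$ and any $f\ge0$,
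$$\mathbf E\sum_{p_1,\dots,p_l\in\Pi\text{ distinct}}f(p_1,\dots,p_l,\Pi)=\int\mathbf E\,f(p_1,\dots,p_l,\Pi\cup\{p_1,\dots,p_l\})\,d\lambda^l .$$

Fix a labeled item $z$ and a time $t>0$. A nonempty finite set $T$ of labeled items, all with inputs in $\mathbb D(t)$, is a *$(z,t)$-fragment* if

- $P_t\cup T$ is coherent;
- $P_t\cup T\cup\{z\}$ is not coherent;
- $P_t\cup(T\setminus\{w\})\cup\{z\}$ is coherent for every $w\in T$.

A fragment is disjoint from $P_t\cup\{z\}$. Every conflict inside $P_t\cup T\cup\{z\}$ contains $T\cup\{z\}$, so $|T|\le m$. Let $a_l(z,t)$ be the $\mu^l$-measure of the ordered $l$-tuples of distinct labeled items that form a fragment. It is determined by the history before $t$.

The next lemma adapts the minimal fragment count of Park and Pham [2024] to a greedy process driven by an adaptive learner. The double counting is also in the spirit of Clarkson and Shor [1989].

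**Lemma 2.** *For $1\le l\le m<\infty$, we have $t^l\,\mathbf E\,a_l(z,t)\le l!\binom ml$.*

*Proof.* Call $w\in P_t$ *critical* if $P_t\cup\{z\}$ is incoherent and $(P_t\setminus\{w\})\cup\{z\}$ is coherent. Since $P_t$ is coherent, every conflict inside $P_t\cup\{z\}$ contains $z$. It also contains every critical element, so there are at most $m$ of these. Call a decoy point critical if it is the point that first put a critical element into the ledger. There are at most $l!\binom ml$ ordered $l$-tuples of distinct critical decoy points.

Now fix a run and a fragment $T=\{w_1,\dots,w_l\}$ of that run. Insert decoy points $(w_1,s_1),\dots,(w_l,s_l)$ at any new, distinct times before $t$. We claim that before time $t$, the new run has the same regions, gives the same verdict on every old point, and accepts every inserted point.

The proof is by induction over the arrivals. As long as the verdicts agree, the real replies agree, and hence so do the regions. There are three kinds of queried point.

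- An inserted point has its input in $\mathbb D(t)\subseteq\mathbb D(s_i)$, so it is queried. It is accepted because the resulting ledger lies inside the coherent set $P_t\cup T$.
- An old accepted point is accepted for the same reason.
- An old overruled point is still overruled, because the new ledger contains the old one.

This proves the claim. The new ledger at time $t$ is therefore $P_t\cup T$. By the definition of a fragment, all $l$ inserted points are critical in the new run.

Condition on $\Pi^1$ and the private randomness, and apply the Mecke formula to $\Pi^0$. The times $s_1,\dots,s_l$ range over a set of volume $t^l$. So the expected number of ordered $l$-tuples of critical decoy points is at least $t^l\,\mathbf E\,a_l(z,t)$. $\square$

Let $\Pi\triangleq\Pi^0\cup\Pi^1$. Consider the sets of points of $\Pi$ with times in $(t,\tau]$ whose labeled items are distinct and form a $(z,t)$-fragment. Let $F(z,t)$ be the sum of the sizes of these sets.

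**Lemma 3.** *We have $N(\tau)\le\sum_{(z,t)}(1+F(z,t))$, where the sum is over the points $(z,t)\in\Pi$ such that $z$ is a slip and $t\le\tau$.*

*Proof.* A wrong answer comes from an accepted slip or from an overruled clean impression. The terms equal to $1$ pay for the first kind.

Suppose a clean $w$ is overruled at time $s\le\tau$. Let $Q$ be the clean part of $P_s$, and let $z_1,z_2,\dots$ be its slips in order of entry. The set $Q\cup\{w\}$ is coherent, while $P_s\cup\{w\}$ is not. So there is a least $i\ge1$ for which $Q\cup\{w,z_1,\dots,z_i\}$ is incoherent.

Let $t$ be the time at which $z_i$ entered the ledger. The slips in $P_t$ are exactly $z_1,\dots,z_{i-1}$. Hence we may choose a minimal set $T\subseteq(Q\setminus P_t)\cup\{w\}$ for which $P_t\cup T\cup\{z_i\}$ is incoherent.

By the choice of $i$, the set $P_t\cup T$ is coherent. We have $w\in T$, since otherwise $P_t\cup T\cup\{z_i\}\subseteq P_s$. The other elements of $T$ entered the ledger during $(t,s)$. All elements of $T$ were thus queried after $t$, so their inputs lie in $\mathbb D(t)$. Therefore $T$ is a $(z_i,t)$-fragment, and the point $(w,s)$ is counted by $F(z_i,t)$. $\square$

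*Proof of Theorem 1.* If $m=\infty$, it suffices to note that a slip arrives by time $\tau$ with probability at most $2\nu\tau$. So let $m$ be finite.

The points after $t$ are independent of the history before $t$, and have intensity $2\mu\otimes dt$. Hence
$$\mathbf E\,F(z,t)=\sum_{l=1}^m l\,\frac{(2(\tau-t))^l}{l!}\,\mathbf E\,a_l(z,t).\tag{1}$$
Adding a point at time $t$ changes neither the history before $t$ nor the arrivals after $t$. It therefore leaves $F(z,t)$ unchanged, which we use when applying the Mecke formula below.

Suppose $m\ge2$. By (1) and Lemma 2,
$$1+\mathbf E\,F(z,t)\le m\sum_{l=0}^m\binom ml\Big(\frac{2(\tau-t)}t\Big)^l\le m\Big(\frac{2\tau}t\Big)^m .$$
By Lemma 3, the indicator of $\{N(\tau)\ge k\}$ is at most $\sum_{(z,t)}\min\{1,(1+F(z,t))/k\}$. Slips arrive at rate $2\nu$. The Mecke formula and Jensen's inequality give
$$\Pr\{N(\tau)\ge k\}\le2\nu\int_0^\infty\min\Big\{1,\frac mk\Big(\frac{2\tau}t\Big)^m\Big\}dt=4\nu\tau\Big(\frac mk\Big)^{1/m}\frac m{m-1}.$$
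The result follows because $m^{1/m}\le3/2$ and $m/(m-1)\le2$.

Suppose $m=1$, and fix $z$. If a point $(w,t)$ arrives such that $\{w\}$ is a $(z,t)$-fragment, then $w$ is accepted. From then on $z$ is incoherent with the ledger, and no fragment for $z$ exists. There is thus at most one such arrival, and the Mecke formula gives $2\int_0^\tau\mathbf E\,a_1(z,t)\,dt\le1$. By (1), $\int_0^\tau\mathbf E\,F(z,t)\,dt\le\tau$. Lemma 3 now gives $\mathbf E\,N(\tau)\le4\nu\tau$, and Markov's inequality finishes the proof. $\square$

## 4 The Agnostic Case

Theorem 1 suggests how to design a learner. Reaching error $\epsilon$ takes time $\tau\approx d/\epsilon$. A learner that cannot survive a wrong answer needs $\nu\tau\ll1$, that is, $\nu\ll\epsilon/d$. A learner that survives $k\approx d$ wrong answers in the same time gains a factor $d^{1/m}$. To match the lower bound up to constants, it must do so without the logarithmic overhead of empirical risk minimization. We use the following result.

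**Fact** [Hanneke, 2016]. *There is an absolute constant $c_0\ge1$ such that every class of VC dimension $d\ge1$ has a deterministic learner $\mathcal A$ with the following property. Given $n\ge1$ IID items labeled by any $h$ in the class, and any $\gamma\in(0,1)$, the output of $\mathcal A$ is within $\rho$-distance $c_0(d+\ln(1/\gamma))/n$ of $h$ with probability at least $1-\gamma$.*

Let $S$ be a finite sequence of unlabeled items, and let $S'$ keep each entry independently with probability $1/2$. Write $\mathcal A(S',h)$ for the output of $\mathcal A$ on $S'$ labeled by $h$. We say that $h$ is *$(r,k)$-certified on $S$* if
$$\Pr_{S'}\{\rho(\mathcal A(S',h),h)>r/2\}<2^{-2k-1}.$$
Checking this requires no queries. Our learner, Alg. 1, combines the test with the disagreement-based sampling of CAL [Cohn et al., 1994] and EPICAL [Huang et al., 2016].

---

**Algorithm 1** Decoy-EPICAL

**Input:** $\epsilon,\delta,\beta,\mathbb H,\mu_{\mathbb X}$, and an integer $k\ge d+\ln(20/\delta)$, by default the smallest such integer.

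1. Set $J=\lceil\log_2(2/\epsilon)\rceil$, $r_j=2^{-j}$, $k_j=k+\lceil2\ln(J-j+1)\rceil$ and $t_j=32c_0k_j/r_j$. Pick any $h_0\in\mathbb H$.
2. For $j=1,\dots,J$:
   - Set $\mathbb D_j=\mathrm{DIS}(B(h_{j-1},2r_{j-1}))$.
   - Run both streams for time $t_j$, querying the items in $\mathbb D_j$. Ignore all decoy replies.
   - Let $S_j$ list, in order of arrival, the answered real items of this epoch and its real items outside $\mathbb D_j$. Each of the latter is kept with probability $\beta$.
   - Let $h_j$ be any member of $B(h_{j-1},r_{j-1})$ that is $(r_j,k_j)$-certified on $S_j$ and contradicts at most $k_j$ real answers of this epoch. If there is none, set $h_j=h_{j-1}$.
3. Return $h_J$.

---

**Theorem 4** (Upper Bound). *There is an absolute constant $c>0$ such that the following holds for all $\epsilon,\delta\in(0,1/2)$. Suppose the rule has order $m$, the target is coherent, and*
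$$\nu\le\frac{c\,\delta\epsilon}{(d+\ln(1/\delta))^{1-1/m}}.$$
*Then with probability at least $1-\delta$, Alg. 1 returns a hypothesis with error at most $\epsilon$, and its number of queries, including decoys, is*
$$O\Big(\frac\theta\beta\Big(d+\ln\frac1\delta+\ln\ln\frac4\epsilon\Big)\ln\frac1\epsilon\Big).$$

The analysis separates the learner from the oracle. Let $\tau_j\triangleq t_1+\dots+t_j$. The following lemma is proved in Appendix A.

**Lemma 5** (Robustness). *However the values of the answers are generated, the following holds outside an event of probability at most $\delta/4$. For every $j$, if at most $k_j$ real answers are wrong by time $\tau_j$, then for all $1\le i\le j$ we have $\rho(h_i,h^*)\le r_i$, and epoch $i$ makes at most $768c_0\theta k_i/\beta$ queries.*

*Proof of Theorem 4.* In every run $\rho(h_j,h_{j-1})\le r_{j-1}$. Hence $B(h_j,2r_j)\subseteq B(h_{j-1},2r_{j-1})$, and Alg. 1 is a nested learner.

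For $i\le j$ we have $k_i\le k_j+2(j-i)$. Since $k_j\ge4$,
$$\tau_j\le32c_02^j(2k_j+4)\le96c_0k_j/r_j.\tag{2}$$
In particular $\tau_J\le384c_0k/\epsilon$, because $k_J=k$ and $r_J>\epsilon/4$. For small enough $c$, Theorem 1 gives
$$\Pr\{N(\tau_J)\ge k\}\le4608c_0\,\nu k^{1-1/m}/\epsilon\le\delta/2 .$$
Now apply Lemma 5 with $j=J$. It gives $\mathrm{err}(h_J)\le\nu+r_J\le\epsilon$. Summing its query bounds over the epochs completes the proof. $\square$

**Remark** The accuracy degrades gradually when the noise is larger. Take the largest $j$ with $12\nu\tau_jk_j^{-1/m}\le\delta/2$, or $j=0$ if there is none. Combining Theorem 1, Lemma 5, (2) and $\rho(h_J,h_j)\le2r_j$ gives, for every $\nu$,
$$\mathrm{err}(h_J)\le\epsilon+O\big(k_1^{1-1/m}\nu/\delta\big)$$
with probability at least $1-\delta$.

Next we return to the timing of Huang et al. [2016]. Let $\mathbb X$ be partitioned into a known set $\mathbb K$ and regions $\mathbb U^1,\dots,\mathbb U^K$, all hidden from the learner. On $\mathbb K$ the oracle reports her impression at once. On $\mathbb U^i$ she abstains until an epiphany, which each new item of $\mathbb U^i$ triggers with probability $\beta$. We make the epiphany binding: her impression of the triggering item becomes her answer to that query and to all later queries in $\mathbb U^i$.

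**Corollary 6.** *In this model, suppose $h^*$ is constant on each $\mathbb U^i$, and independent draws from $\mu_{\mathbb X}$ are almost surely distinct. Suppose $\nu\le c\,\delta\epsilon$ for a small absolute constant $c$. Then a learner that knows $K$ and $\beta$ succeeds with probability at least $1-\delta$, using*
$$O\Big(\theta\Big(d+\frac{K+\ln(1/\delta)}\beta+\ln\ln\frac4\epsilon\Big)\ln\frac1\epsilon\Big)\text{ queries.}$$

The proof is in Appendix B. In this range of noise, the bound has the same form as Corollary 7 of Huang et al. [2016], although the labels now depend on the queries.

## 5 Lower Bounds

We give two lower bounds, one on accuracy and one on queries. Both allow the learner to query any point in the support of $\mu_{\mathbb X}$, to repeat queries, and to return a classifier outside $\mathbb H$. We take $\beta=1$, since a learner can simulate a smaller $\beta$ by itself.

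**Theorem 7** (Noise Tolerance). *There is an absolute constant $C$ such that the following holds. Let $\epsilon\le1/8$, $\delta\le1/32$ and $1\le m\le\infty$. Let $\mathbb H$ be any class of VC dimension $d\ge101+16\ln(1/\delta)$. For every learner, there are a distribution, a rule of order $m$ and a coherent target with*
$$\nu\le C\,\delta\epsilon/d^{\,1-1/m}$$
*on which the learner fails with probability greater than $\delta$, whatever its number of queries.*

**Remark** In this range of parameters, Theorems 4 and 7 determine the optimal noise tolerance of every class up to absolute constants. The dependence on $\delta$ is linear, so repetition cannot boost the confidence in the usual way.

The construction is a birthday problem. The oracle sorts the positive items into hidden buckets. She becomes immune to slips once some bucket holds $m$ positive decisions, which takes about $d^{1-1/m}$ queries. If she slips earlier, no bucket may ever hold $m$ positive decisions, and she must deny most of the positive items.

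*Proof.* Let $n=d-1$, and let $x_0,\dots,x_n$ be shattered by $\mathbb H$. Give each of $x_1,\dots,x_n$ mass $8\epsilon/n$, and give $x_0$ the remaining mass. Set
$$u=\min\{m,\lfloor n/100\rfloor\},\qquad b=\Big\lfloor\frac n{100u}\Big\rfloor,\qquad s=\Big\lceil\frac u{2e}\,b^{1-1/u}\Big\rceil,\qquad\eta=\frac{16\delta}s\le\frac12 .$$
Then $s\le ub\le n/100$. Since $b\ge n/(200u)$, we also have $s\ge n^{1-1/u}/(400e)$. If $u<m$, then $u\ge n/200$, and $n^{1/u}$ is bounded by an absolute constant. In all cases, therefore, $s=\Omega(d^{1-1/m})$.

*The instance.* Draw $A\subseteq\{1,\dots,n\}$ uniformly. Assign each index independently to a uniform one of $b$ buckets. Choose $h^*\in\mathbb H$ to be positive on $x_i$ exactly when $i\in A$. For $i\in A$, the impression of $x_i$ is $-1$ with probability $\eta$. For $i\notin A$, it is always $-1$. Thus $\nu\le8\epsilon\eta=O(\delta\epsilon/d^{1-1/m})$.

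The conflicts are the pairs $\{(x,1),(x,-1)\}$ and the sets
$$\{(x_i,-1)\}\cup\{(x_a,1):a\in M\},$$
where $i\in A$ and $M\subseteq A\setminus\{i\}$ consists of $u$ indices from one bucket. This rule has order $m$, and $h^*$ is coherent.

By averaging, it suffices to bound the failure probability of a deterministic learner on this random instance. After it halts, extend the run by querying all remaining $x_i$.

*An early slip.* Let $E$ be the event that $|A|\ge s$ and that, among the first $s$ distinct items of $A$ to be queried,

1. no $u$ of the first $s-1$ share a bucket, and
2. at least one has a slip as its first impression.

Until an item is queried, the run does not depend on its bucket or its impressions. Given $A$, the buckets and first impressions of these $s$ items are therefore all independent. Condition 1 fails with probability at most
$$\binom{s-1}u b^{1-u}\le\Big(\frac{e(s-1)}u\Big)^ub^{1-u}\le2^{-u}\le\frac12 .$$
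Condition 2 holds with probability $1-(1-\eta)^s\ge\eta s/2=8\delta$. By Hoeffding's inequality, $\Pr\{|A|<s\}\le e^{-n/8}$. Hence $\Pr\{E\}\ge3\delta$.

*What the learner sees.* Suppose $E$ holds, and consider the earliest slip that is a first impression. Before it, every queried item of $A$ has been accepted as positive, and slips on repeated queries have been overruled by the pair conflicts. By condition 1, this earliest slip is accepted.

It follows that the ledger never holds $u$ positive items from one bucket. Let $R$ index the items that ever enter the ledger as positive. Then $|R|\le(u-1)b\le n/100$.

A negative impression can now be overruled only by a pair conflict. So an item is answered $1$ only if it is in the ledger as positive. An item that is once answered $-1$ can never enter as positive, because the ledger only grows. An item that has entered as positive is always answered $1$. Thus every query to $x_i$ is answered $1$ if and only if $i\in R$. On $E$, the learner's output is therefore a function $f_R$ of $R$ alone.

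*Counting.* Since $\eta\le1/2$, every classifier $f$ has $\mathrm{err}(f)\ge\rho(f,h^*)/2$. Success thus requires disagreeing with $h^*$ on at most $n/4$ of $x_1,\dots,x_n$. For a fixed $f$, this has probability at most $e^{-n/8}$ over $A$. There are at most $(100e)^{n/100}$ possible sets $R$, so
$$\Pr\{E\text{ and success}\}\le(100e)^{n/100}e^{-n/8}\le e^{-n/16}\le\delta .$$
The learner therefore fails with probability at least $2\delta$. $\square$

When $m=1$, precedents cost only a constant factor in accuracy at constant confidence. They can still be very expensive in queries. With an ordinary oracle, a learner may use one part of the input space to find out where to look, and then jump there. With binding epiphanies, a slip in the first place may already have settled the answer in the second.

**Theorem 8** (Query Complexity). *For every $\eta\in(0,1/5]$ there is $c_\eta>0$ such that the following holds for arbitrarily small values of $\epsilon$. There are a class of VC dimension at most $\log_2(1/\epsilon)$ and a marginal $\mu_{\mathbb X}$ for which, under the promise $\nu\le\eta\epsilon$:*

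*(a) if there are no conflicts, $O(\ln(1/\epsilon))$ queries suffice to succeed with probability $4/5$;*

*(b) if the rule may consist of one hidden region on which the target is constant, every learner limited to $c_\eta/\epsilon$ queries fails with probability greater than $1/5$ on some instance.*

The proof is in Appendix C. For small $\eta$, Theorem 4 shows that the problem in (b) is solvable. Since $\theta\le1/\epsilon$, the query bound of Theorem 4 is optimal on these classes up to logarithmic factors, for each such fixed $\eta$.

## 6 Discussions

An oracle who never reverses a decision amplifies her own noise by a factor of order $d^{1-1/m}$ in the worst case, and no querying strategy avoids this. A learner that narrows its attention gradually pays no more than this factor and keeps the savings of disagreement-based learning.

Huang et al. [2016] asked whether it can help to show the oracle items without collecting labels. Our decoys give such items a role, since they create correct precedents that block later slips. We do not know whether Theorem 1 holds without them.

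Other questions remain. The certification test is statistical, and we have no efficient implementation with the same tolerance. We have treated region-wide timing only for the region rule. Finally, Theorem 7 relies on decisions being permanent. It would be useful to know how many reversals, or how many independent annotators, bring the amplification down to a constant.

## A Additional Proofs for Section 4

The argument converts an exponentially small failure probability into robustness. Georgiev and Hopkins [2022] use a similar conversion for private algorithms.

*Proof of Lemma 5.* We first define two bad events for each epoch $i$.

The first is that $h^*$ is not $(r_i,k_i)$-certified on $S_i$. Every real item enters $S_i$ independently with probability $\beta$, whether or not it lies in $\mathbb D_i$. So the random half $S_i'$ is an IID sample from $\mu_{\mathbb X}$ whose size is Poisson with mean $t_i/2$. This size is below $t_i/4$ with probability at most $e^{-t_i/16}\le e^{-3k_i}$.

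When the size is at least $t_i/4$, apply the Fact with $\gamma=e^{-3k_i}$. Since $d\le k_i$, except with probability $\gamma$ we have
$$\rho(\mathcal A(S_i',h^*),h^*)\le16c_0k_i/t_i=r_i/2 .$$
By Markov's inequality over $S_i$, the first bad event has probability at most $2^{2k_i+1}\cdot2e^{-3k_i}\le4e^{-k_i}$.

Let $\lambda_i=384c_0\theta k_i/\beta$. The second bad event is that $\rho(h_{i-1},h^*)\le r_{i-1}$ and epoch $i$ makes more than $2\lambda_i$ queries. The distance condition gives $\mathbb D_i\subseteq\mathrm{DIS}(B(h^*,6r_i))$. Since $6r_i>\epsilon$, we get $\mu_{\mathbb X}(\mathbb D_i)\le6\theta r_i$. Given the past, the number of queries is then Poisson with mean $2t_i\mu_{\mathbb X}(\mathbb D_i)/\beta\le\lambda_i$. So the second bad event has probability at most $e^{-\lambda_i/3}\le e^{-k_i}$.

The total probability of the bad events is at most
$$5\sum_ie^{-k_i}\le5e^{-k}\pi^2/6\le\delta/4 .$$

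Suppose none of them occurs, and at most $k_j$ real answers are wrong by time $\tau_j$. We prove $\rho(h_i,h^*)\le r_i$ for $i\le j$ by induction. The case $i=0$ is trivial.

Assume the claim for $i-1$. Since $k_i\ge k_j$, the target is an eligible choice in epoch $i$. So $h_i$ is certified and contradicts at most $k_i$ answers. Both $h_i$ and $h^*$ lie in $B(h_{i-1},r_{i-1})$, so they agree outside $\mathbb D_i$. They therefore differ on at most $2k_i$ entries of $S_i$.

The random half $S_i'$ omits all of these entries with probability at least $2^{-2k_i}$. This exceeds the sum of the two failure probabilities allowed by certification. Hence there is a choice of $S_i'$ for which $\mathcal A(S_i',h_i)=\mathcal A(S_i',h^*)$, and this classifier is within $r_i/2$ of both $h_i$ and $h^*$. The triangle inequality completes the induction. The query bounds hold because no bad event of the second kind occurs. $\square$

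## B Specialization to Region-Wide Epiphanies

*Proof of Corollary 6.* Let $n_\perp=\lceil(2K+8\ln(4/\delta))/\beta\rceil$. Run Alg. 1 with its input $\beta$ set to $1$ and with $k=\lceil d+\ln(20/\delta)\rceil+2n_\perp$. Record every abstention as the answer $-1$. Lemma 5 applies to these recorded answers.

Each query to an undecided region triggers an epiphany with probability $\beta$, and there are at most $K$ epiphanies. So more than $n_\perp$ abstentions occur with probability at most
$$\Pr\{\mathrm{Bin}(n_\perp,\beta)<K\}\le e^{-n_\perp\beta/8}\le\delta/4 .$$

Let $N$ count the wrong answers, other than abstentions, up to time $\tau=\tau_J$. Those given on $\mathbb K$ or on triggering items are slips, so their expected number is at most $2\nu\tau$.

For the remaining wrong answers, let $\nu_i$ be the mass of the slips in $\mathbb U^i$. Let $g_i(t)=\mu_{\mathbb X}(\mathbb U^i\cap\mathbb D(t))$, and let $I_i(t)$ indicate that $\mathbb U^i$ is undecided just before $t$. The epiphany in $\mathbb U^i$ occurs at rate $2\beta g_i(t)I_i(t)$, and it occurs at most once. Hence
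$$\mathbf E\int_0^\tau2\beta g_i(t)I_i(t)\,dt\le1 .$$

An epiphany triggered by a slip occurs at rate at most $2\beta\nu_iI_i(t)$. Since the sampling regions shrink, it is followed by at most $2\tau g_i(t)$ queries to $\mathbb U^i$ in expectation. An epiphany triggered by a clean impression causes no wrong answers. The expected number of later wrong answers in $\mathbb U^i$ is therefore at most
$$\mathbf E\int_0^\tau2\beta\nu_iI_i(t)\cdot2\tau g_i(t)\,dt\le2\tau\nu_i .$$

Summing over $i$ gives $\mathbf E\,N\le4\nu\tau$. By (2) and Markov's inequality,
$$\Pr\{N\ge k/2\}\le3072c_0\nu/\epsilon\le\delta/2$$
for small enough $c$. So with probability at least $1-3\delta/4$, at most $k/2+n_\perp\le k$ recorded answers are wrong. Lemma 5 then gives both the error bound and the query bound. $\square$

## C Additional Proofs for Section 5

*Proof of Theorem 8.* Let $n=2^\ell$ be large, and set $w=1/(n+1)$ and $\epsilon=w/2$. For each $v\in\mathbb F_2^\ell$ there is a *pointer* $p_v$ of mass $w/n$ and a *cell* $a_v$ of mass $w$. For $i\in\mathbb F_2^\ell$ and $\sigma\in\{-1,1\}$, define
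$$h_{i,\sigma}(p_v)=(-1)^{\langle i,v\rangle},\qquad h_{i,\sigma}(a_i)=\sigma,\qquad h_{i,\sigma}(a_v)=-1\quad(v\ne i).$$
The class has $2n\le1/\epsilon$ members, which bounds its VC dimension.

(a) We have $\nu\le w/10$. On a uniformly random pointer, the true index $i$ therefore predicts the impression with error at most $1/10$. Any other index disagrees with $i$ on half of the pointers, so it has error at least $2/5$. By Hoeffding's inequality and a union bound, $O(\ell)$ random pointer queries identify $i$ with probability $9/10$. One query to $a_i$ then gives $\sigma$ with probability at least $9/10$.

(b) Let $\alpha=\eta/4$ and $L=\lceil4/\alpha\rceil$. By averaging, it suffices to consider a deterministic learner with at most $q\le n2^{-L}/50$ queries, facing a random instance.

Draw $i$ and $\sigma$ uniformly. Draw a set $W$ that contains each pointer independently with probability $\alpha$. Impressions are deterministic: they are opposite to the target on $W$ and agree with it elsewhere. For large $n$, we have $|W|\le2\alpha n$ with probability at least $0.99$, and then $\nu\le\eta\epsilon$. Consider two worlds.

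- In world 0, the target is $h_{i,-\sigma}$ and there are no conflicts.
- In world 1, the target is $h_{i,\sigma}$. The hidden region is $\mathbb U=\{a_i\}\cup\{p_v\in W:(-1)^{\langle i,v\rangle}=\sigma\}$, on which the target is constant.

Every pointer in $\mathbb U$ has impression $-\sigma$. Until $a_i$ is queried, nothing is overruled, so the two runs coincide and do not depend on $\sigma$. If a pointer in $\mathbb U$ is queried before $a_i$, then $a_i$ is answered $-\sigma$ in both worlds, and the runs coincide to the end.

The runs can therefore differ only if one of the following events occurs.

1. *The cell $a_i$ is queried before $L$ distinct pointers have been queried.* Fix a string of $L$ answers for the successive distinct pointers. Simulate the learner with this string, answering every cell with $-1$, until it reaches its $L$th distinct pointer. Over all strings, at most $q2^L$ cells are queried, and this set of cells does not depend on $i$. The event implies that $a_i$ is in the set. Its probability is at most $q2^L/n\le0.02$.
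2. *At least $L$ distinct pointers are queried before $a_i$, and none of the first $L$ lies in $W$.* Each new pointer lies in $W$ with probability $\alpha$, independently of the past. So this event has probability at most $(1-\alpha)^L\le e^{-4}<0.02$.
3. *Some pointer in $W$ is queried before $a_i$, and the first such pointer has target label $-\sigma$.* The run up to that point does not depend on $\sigma$, so this event has probability at most $1/2$.

With probability at least $0.45$, the noise promise holds and the two runs coincide. The common output then mislabels $a_i$ in one of the worlds, where its error is at least $w>\epsilon$. Averaging over the two worlds, some instance satisfying the promise has failure probability at least $0.225>1/5$. Since $n\ge1/(4\epsilon)$, we may take $c_\eta=2^{-L}/200$. $\square$
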